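# A SHORT PROOF OF THE STRONG CONSISTENCY OF BIC UNDER THE CONDITIONS OF AN AND GU

Claude

*Autonomous unpublished manuscript*

**Abstract**

An and Gu showed that BIC almost surely selects the true regression variables for all large sample sizes. Their theorem concerns finitely many nonrandom regressors, subject to conditions on collinearity, growth and the largest single entry, and i.i.d. errors with finite fourth moment. We prove it in full from one inequality, obtained by a short induction, and one orthogonal projection. Apart from the Borel–Cantelli lemma, the only limit theorem quoted is the strong law of large numbers. One of the original conditions turns out to be redundant, while an example shows that the condition on the largest entry cannot be deleted.

## § 1. Introduction

Consider $T$ observations from the linear model

$$y(t)=\alpha_1x_1(t)+\cdots+\alpha_Px_P(t)+\varepsilon(t),\qquad t=1,2,\cdots,T. \tag{1.1}$$

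Here $P$ is fixed, the $x_i(t)$ are nonrandom, and the $\varepsilon(t)$ are i.i.d. with mean zero and variance $\sigma^2>0$. In vector notation,

$$Y=X\alpha+\varepsilon,\qquad X=(x_1,\cdots,x_P), \tag{1.2}$$

where the dependence on $T$ is suppressed. The aim is to recover the set $I_p=\{i:\alpha_i\ne0\}$, whose size is denoted by $p$.

For a subset $J$ of $J_P=\{1,\cdots,P\}$, let $S(J)$ be the squared distance from $Y$ to the span of $\{x_j:j\in J\}$, so that $S(\emptyset)=\|Y\|^2$. The BIC method (see [9]) selects a set minimizing

$$\mathrm{BIC}(J)=\log S(J)+|J|\,T^{-1}\log T. \tag{1.3}$$

Its backward version, the $\mathrm{BIC}_2$ method of [1], minimizes (1.3) only along a chain $J_P=N_P\supset N_{P-1}\supset\cdots\supset N_0=\emptyset$, in which $N_{k-1}$ minimizes $S$ among the subsets of $N_k$ of size $k-1$. Ties may be broken in any way.

The main result of An and Gu [1, Theorem 1] is the strong consistency of the BIC method. Their proof studies the effect of adding one variable, and then excludes underfitting and overfitting by two arguments by contradiction. It rests on the law of the iterated logarithm of Lai and Wei [7] for double arrays, applied to least-squares coefficients, and on a theorem of Zhao [13] on the residual variance. The later proofs known to us, given under various other assumptions, also quote a law of the iterated logarithm (see [2], [8], [10], [12]).

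The proof below quotes none of these results. Its probabilistic part concerns only the $P$ scalar sums $x_i'\varepsilon$. Their weights do not change with $T$, and an upper bound with a crude constant is enough. Such a bound can be had directly, without recentering truncated variables, normal approximation or martingale theory. A single limit formula, (2.15), then compares all $2^P$ models at once.

The ingredients have earlier sources. Comparing submodels through projections of the errors is standard (see [2], [8], [10]). Inequality (2.8) is of the type due to Fuk and Nagaev [6] and Freedman [5], and we prove it by the induction customary for Lundberg's inequality in ruin theory. Geometric blocking goes back to Khinchin and Kolmogorov; the version closest to ours is that of Wang and Ramdas [11, Lemma 8 and Corollary 10.2], who build on Catoni [3]. Sharp forms of the iterated logarithm bound in (2.10) are known (see [4], [7]). Our contribution is to reduce the whole theorem to these few elementary steps.

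Section 2 contains the proof, its consequence for $\mathrm{BIC}_2$, and the example. Section 3 comments on the conditions.

## § 2. The Consistency of the BIC and BIC₂ Methods

**Definition.** A method producing the index sets $\hat I_p(T)$ is called consistent if

$$\Pr\{\hat I_p(T)=I_p\text{ for all sufficiently large }T\}=1. \tag{2.1}$$

Write

$$A=\operatorname{diag}(\|x_1\|,\cdots,\|x_P\|). \tag{2.2}$$

The conditions of [1], with the numbers they carry there, are as follows. As $T\to\infty$,

$$A^{-1}X'XA^{-1}\text{ converges to a positive definite matrix}, \tag{2.3}$$

$$\min_i\|x_i\|^2/\log T\to\infty, \tag{2.4}$$

$$\log\log\max_i\|x_i\|^2=O(\log T), \tag{2.5}$$

$$\max_{t\le T}x_i^2(t)=O\{\|x_i\|^2(\log\|x_i\|^2)^{-\rho}\}\quad\text{for every }i\text{ and every }\rho>0, \tag{2.6}$$

$$E\varepsilon^4(1)<\infty. \tag{2.7}$$

We shall not need to assume (2.5).

**Theorem 1.** Suppose that (2.3), (2.4), (2.6) and (2.7) hold in model (1.1). Then, almost surely, $I_p$ is the unique minimizer of (1.3) for all large $T$. In particular, the BIC method is consistent.

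**Proof.** *Step 1. An inequality.* Let $u_1,\cdots,u_n$ be independent, with mean zero and finite fourth moments. We claim that for every real $c$,

$$\Pr\Big\{\max_{0\le m\le n}\sum_{t=1}^m u_t>c\Big\}\le\exp\Big(\sum_{t=1}^nEu_t^2-c\Big)+\sum_{t=1}^nEu_t^4. \tag{2.8}$$

This is trivial if $c<0$ or $n=0$. Otherwise we use induction on $n$. The event $u_1>1$ has probability at most $Eu_1^4$. On its complement, condition on $u_1$ and apply (2.8) to $u_2,\cdots,u_n$ with threshold $c-u_1$. The left side of (2.8) is therefore at most

$$E\big[e^{u_1}1_{\{u_1\le1\}}\big]\exp\Big(\sum_{t=2}^nEu_t^2-c\Big)+\sum_{t=1}^nEu_t^4.$$

The polynomial $1+u+u^2$ is positive everywhere and is at least $e^u$ for $u\le1$. Hence the first factor is at most $1+Eu_1^2\le\exp(Eu_1^2)$, which proves (2.8).

*Step 2. One regressor.* Fix $i$, and put $s_T=\|x_i\|^2$ and $W_T=x_i'\varepsilon$. The sequence $s_T$ is nondecreasing, and it tends to infinity by (2.4). Let $k\ge2$ be a value taken by $\lceil\log s_T\rceil$, and let $n$ be the last $T$ at which it is taken, so that $e^{k-1}<s_n\le e^k$. Set

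$$u_t=\lambda x_i(t)\varepsilon(t),\qquad \lambda=(e^{-k}\log k)^{1/2}.$$

Then $\sum_{t\le n}Eu_t^2\le\sigma^2\log k$. By (2.7), and by (2.6) with $\rho=2$,

$$\sum_{t\le n}Eu_t^4\le\lambda^4\,E\varepsilon^4(1)\,s_n\max_{t\le n}x_i^2(t)=O(k^{-2}\log^2k).$$

Applying (2.8) to $(u_t)$ and to $(-u_t)$ gives

$$\Pr\Big\{\lambda\max_{T\le n}|W_T|>(\sigma^2+2)\log k\Big\}\le2k^{-2}+O(k^{-2}\log^2k). \tag{2.9}$$

The right side is summable in $k$. By the Borel–Cantelli lemma, almost surely, for all large $T$,

$$W_T^2\le(\sigma^2+2)^2e^k\log k,\qquad k=\lceil\log s_T\rceil.$$

Moreover $s_T\le T\max_{t\le T}x_i^2(t)$, so (2.6) gives $(\log s_T)^\rho=O(T)$ for every $\rho>0$. This means that $\log\log s_T=o(\log T)$. Thus

$$(x_i'\varepsilon)^2/\|x_i\|^2=O(\log\log s_T)=o(\log T)\quad\text{a.s.} \tag{2.10}$$

*Step 3. All the models.* Fix an outcome for which (2.10) holds for every $i$ and $\|\varepsilon\|^2/T\to\sigma^2$. By Step 2 and the strong law of large numbers, these outcomes have probability one. The rest of the proof is deterministic.

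By (2.3) there is a $\delta>0$ such that, for large $T$,

$$X'X\ge\delta A^2 \tag{2.11}$$

in the sense of quadratic forms. Let $H=X(X'X)^{-1}X'$ be the orthogonal projection on the column space of $X$. By (2.11) and (2.10),

$$\|H\varepsilon\|^2=\varepsilon'X(X'X)^{-1}X'\varepsilon\le\delta^{-1}\sum_{i=1}^P\frac{(x_i'\varepsilon)^2}{\|x_i\|^2}=o(\log T). \tag{2.12}$$

Consequently $S_*:=S(J_P)=\|\varepsilon\|^2-\|H\varepsilon\|^2\sim\sigma^2T$. Since $HY=X\alpha+H\varepsilon$, Pythagoras' theorem gives

$$S(J)=S_*+d(J)^2,\qquad d(J)=\min_b\|X(\alpha-b)+H\varepsilon\|, \tag{2.13}$$

where $b$ ranges over the vectors vanishing outside $J$.

If $J\supseteq I_p$, the choice $b=\alpha$ shows that $d(J)\le\|H\varepsilon\|$. If $J$ omits some $i\in I_p$, then $b_i=0$, and (2.11) shows that

$$d(J)\ge\delta^{1/2}|\alpha_i|\,\|x_i\|-\|H\varepsilon\|.$$

Put $h=T^{-1}\log T$, so that $hS_*\sim\sigma^2\log T$. By (2.12) and (2.4),

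$$z(J):=\frac{d(J)^2}{hS_*}\longrightarrow\begin{cases}0,&J\supseteq I_p,\\ \infty,&J\not\supseteq I_p.\end{cases} \tag{2.14}$$

The function $h^{-1}\log(1+hz)$ of $z\ge0$ is nonnegative and increasing, and for each fixed $z$ it tends to $z$ as $h\to0$. Therefore

$$\frac{\mathrm{BIC}(J)-\log S_*}{h}=|J|+\frac{\log\{1+hz(J)\}}{h}\longrightarrow\begin{cases}|J|,&J\supseteq I_p,\\ \infty,&J\not\supseteq I_p.\end{cases} \tag{2.15}$$

There are finitely many sets $J$, and the limit has its unique minimum at $J=I_p$. The theorem follows. ∎

The same computation gives Theorem 2 of [1], whose proof is only outlined there.

**Theorem 2.** If (2.3), (2.4), (2.6) and (2.7) hold in model (1.1), then the $\mathrm{BIC}_2$ method is consistent.

**Proof.** By (2.13) and (2.14), almost surely for large $T$, every set containing $I_p$ has a smaller value of $S$ than every set not containing it. Hence $N_k\supseteq I_p$ with $k>p$ forces $N_{k-1}\supseteq I_p$. Starting from $N_P=J_P$ we obtain $N_p=I_p$, and by Theorem 1 this is the member of the chain that is selected. ∎

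It is announced without proof in [1, § 3] that (2.6) can be removed. The following example shows that this is impossible if the other conditions are left unchanged.

**Example.** Let $P=2$ and $\alpha=(1,0)'$, and let the errors have density $\frac12e^{-|u|}$. Define increasing even integers by

$$t_k=2k\big\lceil\exp\{(\log k)^{3/2}\}\big\rceil,\qquad k=1,2,\cdots.$$

Let $x_1(t)$ be $1$ for odd $t$ and $0$ for even $t$. Let $x_2(t_k)=2^k$, and $x_2(t)=0$ at all other times. The two columns are orthogonal, and for $t_k\le T<t_{k+1}$,

$$4^k\le\|x_2\|^2<4^{k+1},\qquad\log T\sim(\log k)^{3/2}.$$

So (2.3), (2.4) and (2.7) hold, and (2.5) holds even with $o$ in place of $O$.

Put $W_T=x_2'\varepsilon$ and $h=T^{-1}\log T$. Whenever BIC selects $I_p=\{1\}$ we have $S(\{1\})\le e^hS(\{1,2\})$, and hence

$$W_T^2/\|x_2\|^2=S(\{1\})-S(\{1,2\})\le(e^h-1)\|\varepsilon\|^2.$$

The right side is $O(\log T)$ a.s. Therefore, almost surely on the event that BIC selects $I_p$ for all large $T$,

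$$\varepsilon(t_k)=2^{-k}(W_{t_k}-W_{t_{k-1}})=O\{(\log k)^{3/4}\}.$$

But the events $|\varepsilon(t_k)|>\log k$ are independent and have probabilities $1/k$, so almost surely infinitely many of them occur. Thus, with probability one, BIC selects a wrong set infinitely often.

## § 3. Some Further Remarks

Step 2 shows that (2.4) and (2.6) imply (2.5) with $o(\log T)$ on the right, and it is this stronger form that the argument uses. The same observation is relevant to the original proof. The iterated logarithm estimate in formula (2.13) of [1] holds with $O$ rather than $o$, as the case of a single constant regressor shows. Combined with (2.5) alone, it would bound the gain from a superfluous variable only by a quantity of the same order as the penalty.

Two of the assumptions can be weakened without extra work. Condition (2.3) was used only through (2.11). Condition (2.7) may be replaced by $E|\varepsilon(1)|^q<\infty$ for some $q>2$. Indeed, $\Pr\{u_1>1\}\le E|u_1|^q$, so (2.8) holds with $E|u_t|^q$ in place of $Eu_t^4$. Taking $\rho=4/(q-2)$ in (2.6), the last term of (2.9) becomes $O\{k^{-2}(\log k)^{q/2}\}$, which is still summable.

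The number $P$ has been fixed throughout. The overconsistency of AIC and of forward selection [1, Theorem 3] is a separate statement under different conditions, and is not treated here.
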